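\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cla}{Claim}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\as}{\overset{a.s.}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{\Large A Short Proof of the Convergence Theorem for Adaptive Noise Augmentation in Undirected Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Li, Liu and Liu (2018) on PANDA, a method that regularizes a graphical model by appending rows of Gaussian noise to the data. The theorem asserts that the augmented loss is asymptotically normal, and that the loss and its minimizer converge almost surely, as either the number of rows or the number of averaged iterations grows. We factor the loss of one row as a square times a positive function. A compactness argument then shows that the \emph{relative} error of the random penalty tends to zero uniformly. This one estimate serves all node types, all the proposed noise distributions and both limits, and it needs no convexity of the penalty. We also show that a condition on the intercepts, used in the original proof but absent from the original statement, cannot be dropped.

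\medskip
\noindent\textbf{keywords}: exponential family, noise augmentation, regularization, relative error, uniform strong law
\end{abstract}

\section{Introduction}

\subsection{Noise Augmentation}
\emph{Noise augmentation} regularizes a regression by adding artificial rows to the data and fitting the enlarged data set without a penalty. Ridge regression is the standard example \citep[Section 4]{Hastie}. \citet{LLL} introduce PANDA, in which the variance of the added rows depends on the parameters. Applied to the node-wise regressions of an undirected graphical model, it produces the lasso, bridge, elastic net, SCAD and other penalties in expectation.

Their Theorem 1 justifies replacing the expected loss by the random one. It considers two limits. In the first, the number $n_e$ of added rows grows and their variance shrinks like $1/n_e$. In the second, $n_e$ is fixed and the loss is averaged over a growing number $m$ of iterations.

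\subsection{Convergence of Augmented Loss Functions}
\citet[Appendix E]{LLL} argue by node type. They make separate calculations for Gaussian, Poisson and negative binomial graphs, split the last two according to the limit, and reduce the exponential and Bernoulli graphs to these. The calculations track the diagonal and cross terms of each expansion. The passage to minimizers appeals to convexity, which SCAD and some bridge penalties lack. \citet{LL} state a version of the theorem for a single generalized linear model (GLM).

Among related results, \citet{Bishop} and \citet{Wager} identify the penalty induced by noise through a second-order expansion, as we also do. \citet{LNS} prove almost sure convergence of least squares estimates under a different augmentation, using their closed form. \citet{HSRK} and \citet{LH} regularize GLMs with down-weighted synthetic rows from a fixed distribution, a setting close to the limit $m\to\infty$. That limit is within reach of the classical consistency argument of \citet{Wald} and \citet{Jennrich}. The limit $n_e\to\infty$ needs more, because the random penalty is $n_e$ times a sample mean, and the error in an ordinary law of large numbers is multiplied by $n_e$.

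\subsection{Our Contributions}
A relative error is unchanged by the factor $n_e$. Write $l$ for the loss on the observed data, $\bar l_p$ for the augmented loss and $l_p$ for its expectation. We prove that, simultaneously at all parameter values,
\begin{equation}\label{eqn:key}
|\bar l_p-l_p|\le\epsilon_N\,(l_p-l),\qquad\text{where }\epsilon_N\as0\text{ as }N=mn_e\to\infty .
\end{equation}
This has three benefits.
\begin{enumerate}
\item Every almost sure assertion of the theorem follows from Eqn (\ref{eqn:key}) in a few lines. The factorization that proves it also gives asymptotic normality.
\item There is no case analysis by node type. Mixed graphs, other exponential families and non-convex penalties need no additional work.
\item The minimizers converge even when the intercepts are optimized freely, although the loss itself then fails to converge on part of the parameter space.
\end{enumerate}

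The tools are classical. Uniform bounds on relative errors are a standard topic in empirical process theory \citep{GKW}. Polar coordinates around a degenerate parameter value appear, for example, in \citet{DG}. Our finite-net argument is that of Wald and Jennrich, and the fourth-moment strong law is Cantelli's; we write out both. What we add is the reduction of the theorem to Eqn (\ref{eqn:key}). The only probabilistic limit theorem quoted without proof is Lyapunov's.

Section \ref{sec:method} fixes the setting, Section \ref{sec:theory} states the theorem and compares it with the original wording, and Section \ref{sec:discussion} discusses its scope. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{The noise-augmented loss function}
The observed data on the $p$ nodes are fixed, and all probabilities refer to the noise. Node $j$ is regressed on the other nodes with intercept $\theta_{j0}$ and slopes $\bs\theta_j=(\theta_{jk})_{k\ne j}$. The full parameter $\Theta$ ranges over a compact set $\K$, on which the observed-data loss $l$ is continuous.

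In regression $j$, every added row has as its response the sample mean $\bar x_j$ of node $j$. The loss of the row is therefore a function $f_j(\eta)$ of its linear predictor alone. We use only the following properties.
\begin{itemize}
\item[(A1)] $f_j$ is $C^4$ on $\mathbb R$ with $f_j''>0$, it attains its minimum at a point $a_j$, and $f_j(\eta)=O(e^{\delta\eta^2})$ for every $\delta>0$.
\end{itemize}
Table \ref{tab:f} shows that (A1) holds for the five node types of \citet{LLL} when the observed column is not constant. Subtracting a constant, \emph{we assume from now on that $f_j(a_j)=0$.}

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
node type & $f_j(\eta)$, up to a constant & $a_j$\\
\hline
Gaussian (centered) & $\eta^2$ & $0$\\
Bernoulli & $\log(1+e^\eta)-\bar x_j\eta$ & $\log\{\bar x_j/(1-\bar x_j)\}$\\
Poisson & $e^\eta-\bar x_j\eta$ & $\log\bar x_j$\\
exponential & $\bar x_je^\eta-\eta$ & $-\log\bar x_j$\\
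negative binomial & $(r_j+\bar x_j)\log(r_j+e^\eta)-\bar x_j\eta$ & $\log\bar x_j$\\
\hline
\end{tabular}
\caption{The loss of one added row and its minimizer}\label{tab:f}
\end{table}

The covariates of an added row are $V_j^{1/2}\z$, where $\z$ is standard normal in $\mathbb R^{p-1}$ and $V_j=V_j(\Theta)$ is the noise covariance. As in the original proof, the same $\z$ is used for all $\Theta$. Put $\uu_j=(n_eV_j)^{1/2}\bs\theta_j$, and list the $N=mn_e$ rows of the $m$ iterations together. The averaged loss and its expectation are
\begin{equation}\label{eqn:loss}
\bar l_p(\Theta)=l(\Theta)+\frac{n_e}{N}\sum_{i=1}^N\sum_{j=1}^p f_j\big(\theta_{j0}+n_e^{-1/2}\uu_j^T\z_{ij}\big),\qquad l_p=\E\,\bar l_p .
\end{equation}
For each $N$ the $\z_{ij}$ are independent. The samples for different $N$ may be nested, drawn afresh, or related in any other way.

Let $\tau$ be the scaled tuning parameter $\lambda n_e$, or $(\lambda n_e,\sigma^2n_e)$ for the elastic net. The constraint $n_eV_j=O(1)$ of the original theorem says that $\tau$ is bounded. We use it in the following form.
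\begin{itemize}
\item[(A2)] $\tau$ stays in a compact set $\mathcal T$, and $\uu_j$ is a continuous function of $(\Theta,\tau)\in\K\times\mathcal T$.
\end{itemize}
For example, bridge noise has variances $\lambda|\theta_{jk}|^{-\gamma}$ with $0\le\gamma<2$, so that $u_{jk}=\sqrt\tau\,\mathrm{sgn}(\theta_{jk})|\theta_{jk}|^{1-\gamma/2}$. For elastic net, adaptive lasso, SCAD\footnote{For SCAD we take the variance that yields the penalty listed after Proposition 1 of \citet{LLL}. This amounts to reading the term $1/2$ in their variance formula as $1/(2n_e)$.} and group lasso noise, $u_{jk}$ is likewise the signed square root of the contribution of $\theta_{jk}$ to the penalty, which is continuous and vanishes at $\theta_{jk}=0$. For fused ridge noise, $\uu_j$ is $\sqrt\tau$ times a linear function of $\bs\theta_j$. Thus (A2) holds in every case.

\subsection{The regularization effect}
Define the targeted penalty and a term that does not involve the slopes by
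\[
P(\Theta)=\frac12\sum_{j=1}^pf_j''(\theta_{j0})\|\uu_j\|^2,\qquad C(\Theta)=n_e\sum_{j=1}^pf_j(\theta_{j0}).
\]
We have $C\ge0$, with equality exactly on the set of \emph{matched intercepts}
\[
\K_0=\{\Theta\in\K:\theta_{j0}=a_j\text{ for all }j\}.
\]
Gaussian graphs are fitted to centered data without intercepts, so for them $\K_0=\K$.

\begin{pro}[\textbf{expected loss}]\label{prop:mean}
Under (A1) and (A2), uniformly in $\Theta\in\K$, $\tau\in\mathcal T$ and $n_e\ge1$,
\begin{equation}\label{eqn:mean}
\textstyle l_p=l+P+C+O\big(n_e^{-1}\sum_j\|\uu_j\|^4\big).
\end{equation}
\end{pro}
This is the expansion in Proposition 2 of \citet{LLL}, who count the remainder as part of $P$. Indeed, for independent noise coordinates $e_{jk}$ we have $\|\uu_j\|^2=n_e\sum_k\theta_{jk}^2\V(e_{jk})$ and $n_e^{-1}\|\uu_j\|^4\le p\,n_e\sum_k\theta_{jk}^4\V^2(e_{jk})$. We prove it in Appendix \ref{app:mean}.

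\section{Theoretical Properties}\label{sec:theory}

\subsection{Convergence of the loss function and its minimizer}
Let $\hat\Theta$ and $\Theta^*$ be any minimizers of $\bar l_p$ and $l_p$, respectively, over the whole of $\K$. Let $M(\tau)$ be the set of minimizers of $l+P$ over $\K_0$ at the tuning value $\tau$. With $Z\sim N(0,1)$, define $C_1,C_2\ge0$ by
\[
C_1^2=\frac1{2m}\sum_{j=1}^pf_j''(a_j)^2\|\uu_j\|^4,\qquad
C_2^2=n_e\sum_{j=1}^p\V\Big(f_j\big(\theta_{j0}+n_e^{-1/2}\|\uu_j\|Z\big)\Big).
\]
Both are positive unless every $\uu_j$ vanishes. In that case $\bar l_p=l_p$, and we exclude it from the two normal limits below.

\begin{thm}[\textbf{limits of the augmented loss and its minimizer}]\label{thm:main}
Assume (A1) and (A2).

\noindent 1) Let $n_e\to\infty$ with $m$ fixed, where $\tau\in\mathcal T$ may vary with $n_e$, and suppose $\K_0\ne\emptyset$. Then
\begin{gather}
n_e^{1/2}C_1^{-1}(\bar l_p-l_p)\dto N(0,1)\quad\text{at each }\Theta\in\K_0,\label{eqn:d1}\\
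\sup_{\K_0}|\bar l_p-l_p|\as0,\qquad\sup_{\K}|l_p-(l+P+C)|\longrightarrow0.\label{eqn:a1}
\end{gather}
Almost surely, every limit point $(\Theta',\tau')$ of $(\hat\Theta,\tau)$ or of $(\Theta^*,\tau)$ satisfies $\Theta'\in M(\tau')$. In particular, $\hat\Theta-\Theta^*\as0$ if $M(\tau')$ is a single point for each limit point $\tau'$ of $\tau$.

\smallskip
\noindent 2) Let $m\to\infty$ with $n_e$ and $\tau$ fixed. Then $l_p$ does not depend on $m$ and satisfies Eqn (\ref{eqn:mean}), and
\begin{gather}
m^{1/2}C_2^{-1}(\bar l_p-l_p)\dto N(0,1)\quad\text{at each }\Theta\in\K,\label{eqn:d2}\\
\sup_{\K}|\bar l_p-l_p|\as0.\label{eqn:a2}
\end{gather}
Almost surely, every limit point of $\hat\Theta$ minimizes $l_p$. In particular, $\hat\Theta\as\Theta^*$ if this minimizer is unique.
\end{thm}

The proof is in Appendix \ref{app:main}. The original statement presupposes a unique minimizer through its $\arg\inf$ notation, and its proof identifies $l_p$ with the penalized loss $l+P$ when $n_e\to\infty$. Non-unique minimizers are treated there in a separate result, Proposition 6. Our statements on limit points cover both situations.

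\subsection{The role of the intercepts}
The original statement does not mention $\K_0$. Its proof of part 1 for non-Gaussian nodes, however, sets $\exp(\theta_{j0})=\bar x_j$ in order to cancel the linear terms, and this is the condition $\Theta\in\K_0$. The next result, proved in Appendix \ref{app:off}, shows that part 1 is false without it.

\begin{pro}[\textbf{unmatched intercepts}]\label{prop:off}
Assume (A1) and (A2), and fix $m$, $\tau$ and $\Theta\in\K$. As $n_e\to\infty$,
\[
\textstyle\bar l_p-l_p\dto N\big(0,\;m^{-1}\sum_jf_j'(\theta_{j0})^2\|\uu_j\|^2\big).
\]
\end{pro}
If some node has $\theta_{j0}\ne a_j$ and $\uu_j\ne\mathbf0$, the error is thus still asymptotically normal, but it does not tend to zero.

The minimizers need only $\K_0\ne\emptyset$, and this condition cannot be dropped either. Let $\K$ consist of a point as just described and the point with the same intercepts and zero slopes. By Propositions \ref{prop:mean} and \ref{prop:off}, the difference between the two values of $\bar l_p$ has a non-degenerate normal limit. Each point is therefore the minimizer with positive limiting probability.

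\begin{rem}[\textbf{other exponential families}]
Consider a non-degenerate canonical family whose log-partition function $B$ is finite on $\mathbb R$. Up to a constant, $f_j(\eta)=B(\eta)-\bar x_j\eta$. This function is smooth with $f_j''>0$, and it tends to infinity in both directions if the observed column is not constant. The growth condition in (A1) says exactly that the expected loss is finite at every noise level $\sigma$, because monotonicity on each side of $a_j$ gives $f_j(a_j+y)\Pr(\sigma Z\ge|y|)\le\E f_j(a_j+\sigma Z)$. For a constant column $a_j$ may not exist. Part 2 then still holds, since the net argument in Claim \ref{cla:rel}, applied to the summands of Eqn (\ref{eqn:loss}) themselves, gives Eqn (\ref{eqn:a2}).
\end{rem}

\begin{rem}[\textbf{graphical ridge}]
\citet{LLL} also extend the theorem to noise drawn from $N(\mathbf0,\lambda\Omega)$, where $\Omega$ is the precision matrix and the loss is divided by the total number of rows. With $\z_i$ standard normal in $\mathbb R^p$, the random penalty is then $\lambda\,\mathrm{tr}(\Omega^2N^{-1}\sum_i\z_i\z_i^T)$. The strong law for the single matrix $N^{-1}\sum_i\z_i\z_i^T$ gives convergence to $\lambda\,\mathrm{tr}(\Omega^2)$ uniformly on compact sets, and hence convergence of the minimizers. The central limit theorem applies at rate $N^{1/2}$ with variance $2\lambda^2\mathrm{tr}(\Omega^4)$.
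\end{rem}

\section{Discussion}\label{sec:discussion}
The node type matters only through (A1): the loss of an added row has a single non-degenerate zero and does not grow too fast. Once that zero is divided out, vanishing noise becomes an ordinary boundary point of a compact index set. The two limits are then two ways of letting the one sample size $N=mn_e$ grow.

Like the original, Theorem \ref{thm:main} concerns the averaged loss and its global minimizers for fixed data. It does not address the convergence of the iteration that updates the noise variances. Its normal limits are asymptotic, and we claim no finite-sample tail bound.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

Throughout, let $\w_j=(\theta_{j0}-a_j,\;n_e^{-1/2}\uu_j)\in\mathbb R^p$. By (A2), there is an $R>0$ such that $\|\uu_j\|\le R$ and $\|\w_j\|\le R$ for all $j$, $\Theta$, $\tau$ and $n_e$.

\section{Proof of Proposition \ref{prop:mean}}\label{app:mean}
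For each $\delta>0$ there is a constant $A$ such that, for $d\in\{2,4\}$, $\Theta\in\K$ and $y\in\mathbb R$,
\begin{equation}\label{eqn:taylor}
\Big|f_j(\theta_{j0}+y)-\sum_{k=0}^{d-1}f_j^{(k)}(\theta_{j0})\frac{y^k}{k!}\Big|\le Ay^de^{\delta y^2}.
\end{equation}
This is Taylor's theorem for $|y|\le1$ and the growth condition for $|y|>1$. Take $d=4$, $\delta=1/(4R^2)$ and $y=n_e^{-1/2}\|\uu_j\|Z$. The odd moments of $Z$ vanish and $\E Z^4e^{Z^2/4}<\infty$, so
\[
\E f_j(\theta_{j0}+y)=f_j(\theta_{j0})+\tfrac12n_e^{-1}f_j''(\theta_{j0})\|\uu_j\|^2+O\big(n_e^{-2}\|\uu_j\|^4\big).
\]
Multiply by $n_e$ and sum over $j$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By (A1) we can write
\begin{equation}\label{eqn:q}
f_j(a_j+y)=y^2q_j(y),\qquad q_j(0)=f_j''(a_j)/2,
\end{equation}
where $q_j$ is continuous, positive and $O(e^{\delta y^2})$ for every $\delta>0$. Let $\bs\zeta=(1,\z)$, so that $\E\bs\zeta\bs\zeta^T=I$. Write $\E_N$ for the average over $N$ independent copies of $\bs\zeta$.

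\begin{cla}\label{cla:rel}
For each $j$ there are random variables $\epsilon_N\as0$ such that
\[
\big|(\E_N-\E)f_j(a_j+\w^T\bs\zeta)\big|\le\epsilon_N\,\E f_j(a_j+\w^T\bs\zeta)\quad\text{for all }\|\w\|\le R.
\]
\end{cla}
\begin{proof}
Write $\w=\rho\bs\omega$, where $s=(\rho,\bs\omega)$ lies in the compact set $S=[0,R]\times\{\|\bs\omega\|=1\}$. Then
\[
f_j(a_j+\w^T\bs\zeta)=\rho^2g_s,\qquad g_s=(\bs\omega^T\bs\zeta)^2q_j(\rho\,\bs\omega^T\bs\zeta).
\]
The function $g_s$ is continuous in $s$. The envelope $\sup_sg_s$ is $O(e^{\delta\|\bs\zeta\|^2})$ for every $\delta>0$, so it has all moments. Hence $\E g_s$ is continuous on $S$. It is positive, also at $\rho=0$, because $q_j>0$ and $\E(\bs\omega^T\bs\zeta)^2=1$. The inequality of the claim therefore holds with
\[
\epsilon_N=\sup_s|(\E_N-\E)g_s|\,\big/\min_s\E g_s ,
\]
and it remains to show that the numerator tends to zero.

If a function $Y$ of $\bs\zeta$ has a finite fourth moment, then $\E(\E_NY-\E Y)^4=O(N^{-2})$ is summable. So $\E_NY\as\E Y$, however the samples for different $N$ are related. Now let $S_h$ be a finite $h$-net of $S$ and put $\Delta_h=\sup_{\|s-s'\|\le h}|g_s-g_{s'}|$. Then
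\[
\sup_{s\in S}|(\E_N-\E)g_s|\le\max_{s\in S_h}|(\E_N-\E)g_s|+\E_N\Delta_h+\E\Delta_h\as2\E\Delta_h .
\]
Let $h\to0$ along a sequence. Uniform continuity in $s$ and dominated convergence give $\E\Delta_h\to0$.
\end{proof}

\subsection{The loss function}
Apply Claim \ref{cla:rel} at $\w=\w_j$, multiply by $n_e$ and sum over $j$, keeping the largest of the $p$ values of $\epsilon_N$. This gives Eqn (\ref{eqn:key}), that is,
\[
|\bar l_p-l_p|\le\epsilon_NQ\ \text{ on }\K,\qquad Q=l_p-l\ge0 .
\]
By Proposition \ref{prop:mean}, $Q=P+C+O(1/n_e)$ uniformly. So $Q$ is uniformly bounded on $\K_0$ in part 1 and on $\K$ in part 2. Eqns (\ref{eqn:a1}) and (\ref{eqn:a2}) follow.

\subsection{The minimizer}
The function $\bar l_p$ is continuous, and so is $Q$ by dominated convergence. Hence $\hat\Theta$ and $\Theta^*$ exist. Fix an outcome for which $\epsilon_N\to0$. For every $\Theta\in\K$,
\begin{equation}\label{eqn:sandwich}
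l(\hat\Theta)+(1-\epsilon_N)Q(\hat\Theta)\le\bar l_p(\hat\Theta)\le\bar l_p(\Theta)\le l(\Theta)+(1+\epsilon_N)Q(\Theta).
\end{equation}
In part 2 the function $Q$ is fixed, so every limit point of $\hat\Theta$ minimizes $l+Q=l_p$.

In part 1, take $\Theta\in\K_0$. Since $P$ is bounded, Eqn (\ref{eqn:sandwich}) becomes
\[
(l+P)(\hat\Theta)+(1-\epsilon_N)\,n_e\sum_jf_j(\hat\theta_{j0})\le(l+P)(\Theta)+o(1).
\]
Let $(\hat\Theta,\tau)\to(\Theta',\tau')$ along a subsequence. Dividing by $n_e$ shows that $\sum_jf_j(\theta'_{j0})=0$, that is, $\Theta'\in\K_0$. Dropping the eventually non-negative second term and passing to the limit shows that $\Theta'\in M(\tau')$. The same argument with $\epsilon_N=0$ applies to $\Theta^*$. If each such $M(\tau')$ is a single point, then $\hat\Theta$ and $\Theta^*$ have the same limit along every convergent subsequence of $(\hat\Theta,\Theta^*,\tau)$, and compactness gives $\hat\Theta-\Theta^*\to0$.

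\subsection{Asymptotic normality}
We use Lyapunov's theorem \citep[Theorem 27.3]{Billingsley} in the following form. For each $N$, let $T_N$ be a finite sum of independent centered variables, with $\V(T_N)=v_N>0$. If the fourth moments of the summands add up to $o(v_N^2)$, then $T_N/\sqrt{v_N}\dto N(0,1)$.

In part 2, $\bar l_p$ is the mean of $m$ independent copies of a variable with variance $C_2^2$ and a finite fourth moment. This gives Eqn (\ref{eqn:d2}).

In part 1, let $\Theta\in\K_0$ and write $\uu_j^T\z_{ij}=\|\uu_j\|Z_{ij}$ with independent standard normal $Z_{ij}$. By Eqn (\ref{eqn:q}),
\[
T_N:=N(\bar l_p-l_p)=\sum_{i,j}\|\uu_j\|^2(Y_{ij}-\E Y_{ij}),\qquad Y_{ij}=Z_{ij}^2\,q_j\big(n_e^{-1/2}\|\uu_j\|Z_{ij}\big).
\]
The growth bound on $q_j$ shows that $\E Y_{ij}^4$ is bounded, and dominated convergence gives $\V(Y_{ij})\to2q_j(0)^2>0$. Hence
\[
v_N=(1+o(1))\,2N\sum_jq_j(0)^2\|\uu_j\|^4=(1+o(1))\,N^2C_1^2/n_e .
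\]
The fourth moments add up to $O(N\sum_j\|\uu_j\|^8)=O(v_N^2/N)$. This gives Eqn (\ref{eqn:d1}).\qed

\section{Proof of Proposition \ref{prop:off}}\label{app:off}
Apply Eqn (\ref{eqn:taylor}) with $d=2$ and $\delta=1/(8R^2)$ to each summand of Eqn (\ref{eqn:loss}). The remainders are independent and have second moments $O(n_e^{-2})$, so their centered contribution to $\bar l_p-l_p$ has variance $O(1/n_e)$. The linear terms contribute $m^{-1}n_e^{-1/2}\sum_{i,j}f_j'(\theta_{j0})\uu_j^T\z_{ij}$, which has exactly the stated normal distribution.\qed

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{Billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.

\bibitem[Bishop(1995)]{Bishop}
Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7:108--116.

\bibitem[Dacunha-Castelle and Gassiat(1997)]{DG}
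Dacunha-Castelle, D. and Gassiat, E. (1997). Testing in locally conic models, and application to mixture models. \emph{ESAIM: Probability and Statistics}, 1:285--317.

\bibitem[Gin\'e et~al.(2003)]{GKW}
Gin\'e, E., Koltchinskii, V., and Wellner, J. A. (2003). Ratio limit theorems for empirical processes. In \emph{Stochastic Inequalities and Applications}. Birkh\"auser.

\bibitem[Hastie(2020)]{Hastie}
Hastie, T. (2020). Ridge regularization: an essential concept in data science. arXiv:2006.00371.

\bibitem[Huang et~al.(2020)]{HSRK}
Huang, D., Stein, N., Rubin, D. B., and Kou, S. C. (2020). Catalytic prior distributions with application to generalized linear models. \emph{Proceedings of the National Academy of Sciences}, 117. doi:10.1073/pnas.1920913117.

\bibitem[Jennrich(1969)]{Jennrich}
Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics}, 40:633--643.

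\bibitem[Li and Huang(2024)]{LH}
Li, W. and Huang, D. (2024). Regularization using synthetic data for high-dimensional inference. arXiv:2407.04194, revised 2026.

\bibitem[Li and Liu(2022)]{LL}
Li, Y. and Liu, F. (2022). Adaptive noisy data augmentation for regularized estimation and inference in generalized linear models. arXiv:2204.08574.

\bibitem[Li et~al.(2018)]{LLL}
Li, Y., Liu, X., and Liu, F. (2018). AdaPtive noisy data augmentation for regularized estimation of undirected graphical models. arXiv:1810.04851.

\bibitem[Liu et~al.(2020)]{LNS}
Liu, F., Najmi, A., and Sundararajan, M. (2020). The penalty imposed by ablated data augmentation. arXiv:2006.04769.

\bibitem[Wager et~al.(2013)]{Wager}
Wager, S., Wang, S., and Liang, P. (2013). Dropout training as adaptive regularization. In \emph{Advances in Neural Information Processing Systems 26}.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601.

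\end{thebibliography}
\end{document}
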